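# Whitened Scan-and-Cover: learning well-conditioned topic simplices from documents of logarithmic length

Claude

*Autonomous unpublished manuscript*

## Abstract

We study topic modeling when neither the number of topics $K$ nor the distribution of topic proportions is known. We assume that the topic matrix has $\ell_1$ condition number at most $\kappa$, and that for each topic a fraction $\delta$ of the documents is pure up to a small multiple of the target accuracy $\varepsilon$. Anchor words are not needed. Given $\kappa$, $\delta$ and polynomially many documents of length $O(\kappa^2\varepsilon^{-2}\log(1/\delta))$, a polynomial-time algorithm recovers $K$ exactly and every topic to $\ell_1$ error $\varepsilon$. For fixed $\kappa,\varepsilon$ and $\delta\ge K^{-O(1)}$, this is $O(\log K)$ words per document, where earlier latent simplex algorithms require a power of $K$. For small $\varepsilon$, corpora of size polynomial in $1/\delta$, and mild restrictions on the parameters, no estimator can use shorter documents by more than a constant factor. The algorithm rests on a dimension-free rigidity property of approximate John ellipsoids of the symmetrized topic simplex.

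## 1 Introduction

Provable topic modeling has offered a choice between strong structural assumptions and long documents. Two or three words per document suffice if every topic has an anchor word (Arora et al., 2012), or if the topic proportions are Dirichlet (Anandkumar et al., 2012). Without such assumptions, one can still view the topics as the vertices of a simplex and try to find them from the documents near its corners. Guarantees of this kind have required documents that grow quickly with the number of topics.

Yurochkin, Guha and Nguyen (2017) posed the nonparametric form of the geometric problem, in which the number of vertices and possibly the distribution inside the simplex are unknown. Their Conic Scan-and-Cover (CoSAC) algorithm repeatedly finds a farthest document and removes a cone around it. They proved consistency when each document's word distribution is observed exactly. In their simulations the method matches a Gibbs sampler at 75 words per document and miscounts the topics at 25 and 50. This raises the question of how long documents must be for the geometric approach to work.

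We answer the question for topic matrices with $\ell_1$ condition number at most $\kappa$. Suppose that each topic has weight at least $1-c\varepsilon$ in a fraction $\delta$ of the documents, where $c$ is a small absolute constant. Then length
$$N\asymp \frac{\kappa^2\log(1/\delta)}{\varepsilon^2}$$
suffices to recover $K$, and all topics to $\ell_1$ error $\varepsilon$, in polynomial time from polynomially many documents (Theorem 2). This length does not depend on the vocabulary size. It is also necessary for small $\varepsilon$ when the corpus has size polynomial in $1/\delta$, provided $K\ge3$, $\kappa\ge10$, $\delta\le1/(2K)$ and there are more words than topics (Theorem 3).

The algorithm keeps the two operations of CoSAC, scanning for a farthest point and covering a cone around it. It changes the metric after every operation, so that the current candidate topics are isotropic. We show that in this metric the procedure can stop only when it holds exactly one candidate near each vertex.

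Section 2 gives the model and reviews earlier work. Section 3 develops the geometry, and Section 4 applies it to documents. Section 5 gives the lower bounds and Section 6 concludes. All proofs are in Appendix A.

## 2 Geometric topic modeling

**Background and related work.** Let $\beta_1,\dots,\beta_K\in\Delta^{V-1}$, with $K\ge2$, be distributions on $V$ words. For $m=1,\dots,M$, draw proportions $\theta_m$ independently from a distribution $\mu$ on $\Delta^{K-1}$, and set $p_m=\sum_k\theta_{mk}\beta_k$. Document $m$ consists of a fixed number $N_m\ge N$ of independent words from $p_m$. Its vector of word frequencies is $\bar w_m$. We make two assumptions.

- **(A1) Conditioning.** $\|\sum_k z_k\beta_k\|_1\ge\|z\|_1/\kappa$ for all $z\in\mathbb R^K$.
- **(A2) Mass near the vertices.** $\mu(\theta_k\ge1-\eta)\ge\delta$ for every $k$, where $\eta<1/2$.

The events in (A2) are disjoint, so $\delta\le1/K$. Otherwise $\mu$ is arbitrary. Condition (A1) is due to Kleinberg and Sandler (2008), and it does not imply anchor words. For example, take the three uniform distributions on pairs from a set of three words, and repeat this on disjoint sets of words. Then $\kappa=3$ for any number of copies, and every word is equally likely under two topics.

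Nguyen (2015) proved posterior contraction for the topic polytope, without an efficient algorithm. Bing et al. (2020) handle unknown $K$ using anchor words. Bansal et al. (2014) use nearly pure documents, together with a dominant topic in every document and words that are distinctly more frequent in one topic than in the others.

The closest work is on latent simplices and polytopes (Bhattacharyya and Kannan, 2020; Bhattacharyya et al., 2021, 2023). It assumes a version of (A2), Euclidean separation of the vertices, and a bound on the largest directional standard deviation $\sigma_0$ of the noise. The last of these papers needs $\sigma_0\lesssim\mathrm{diam}\cdot\sqrt{\delta/K}$. To compare, take equally used topics that are uniform on disjoint blocks of $V/K\ge2$ words, so that $\kappa=1$. In a large corpus $\sigma_0^2\approx1/(NV)$ and $\mathrm{diam}^2=2K/V$, so the condition asks for $N\gtrsim1/\delta\ge K$. Theorem 2 asks for $N\gtrsim\log(1/\delta)$.

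Klopp et al. (2021) need only one pure document per topic, but require $N\gtrsim K^5\log(M+V)$ in their balanced case. The hypotheses of these papers and ours are not nested. In particular, Bhattacharyya et al. (2023) allow polytopes that are not simplices. Logarithmic dependence on $K$ was obtained by Arora et al. (2016) for inferring one document's proportions when the topics are already known.

**The Whitened Scan-and-Cover approach.** A short document says little about its own position in the simplex. Averages of $\delta M/2$ documents, however they are selected, lie within $\ell_1$ distance $O(\sqrt{\log(1/\delta)/N})$ of the simplex when the corpus is large. Their convex hull, introduced by Bhattacharyya and Kannan (2020) as *subset smoothing*, is therefore a blurred copy of the simplex. At logarithmic length the blur is a small constant that does not shrink with $K$. The hull is also spanned by exponentially many points, so they cannot be examined one at a time. The task is to find all $K$ corners of such a body.

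We keep a short weighted list of candidates and whiten with respect to it. Candidates that are too short lose weight, candidates in a common narrow cone are merged, and a point that is too long is added. The first and third moves are classical steps for minimum-volume ellipsoids (see Todd, 2016). Such ellipsoids were used for separable matrix factorization by Mizutani (2014) and by Gillis and Vavasis (2015), the latter tolerating relative Euclidean noise of order $K^{-3/2}$. The merging move, which adapts the cover step of CoSAC, is what gives a tolerance independent of $K$.

## 3 Geometric estimation of the topic simplex

Let $L$ be a $K$-dimensional space with an unknown basis $b_1,\dots,b_K$. Define
$$\Big\|\sum_k z_kb_k\Big\|_B:=\|z\|_1,\qquad \tilde B:=\operatorname{Conv}(\pm b_1,\dots,\pm b_K)=\{x:\|x\|_B\le1\}.$$
A *configuration* is a finite list of *atoms* $x_i\in\tilde B$ that span $L$, with weights $\lambda_i>0$. It determines
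$$\Sigma=\sum_i\lambda_ix_ix_i^\top,\qquad Q=\Sigma^{-1},\qquad\langle x,y\rangle_Q=x^\top Qy .$$
This inner product does not depend on the coordinates used on $L$. For any inner product $Q$, write $R_Q:=\max_k\|b_k\|_Q$. Then $\|x\|_Q\le R_Q\|x\|_B$ for all $x\in L$.

### 3.1 Coverage of the topic simplex

The first result says that separated atoms which are all nearly farthest points must account for every vertex.

**Proposition 1.** Let $0<t\le1/34$. Suppose that a configuration satisfies
$$\|x_i\|_Q\ge(1-t)R_Q\ \text{ for all } i,\qquad \|x_i\pm x_j\|_Q>28\,tR_Q\ \text{ for all } i\ne j\text{ and both signs}.$$
Then it has exactly $K$ atoms. After relabeling and changing signs, $\|x_k-b_k\|_B\le4t$ for every $k$.

The separation condition cannot be dropped. Take the atoms $(1-t)b_j\pm tb_K$ for $j<K$, each with weight $1/2$. They satisfy the first condition whenever $K-1\ge t^{-2}$, yet none is near $b_K$. Many small errors can thus hide a vertex from an approximate minimum-volume ellipsoid.

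### 3.2 Whitened Scan-and-Cover algorithm

A *$t$-scan* is a procedure that, given an inner product $Q$ on $L$, returns some $y\in\tilde B$ with $\|y\|_Q\ge(1-t)R_Q$. Its answer need not be near a vertex.

> **Algorithm 1: Whitened Scan-and-Cover**
>
> **Input:** a $t$-scan, and a basis of $L$ contained in $\tilde B$.
>
> Set $s=t/4$ and $r=60t$. Start with the basis vectors as atoms, each of weight $s$. Repeatedly recompute $Q$ and apply the first move that is available.
>
> 1. **Drop.** If some $\|x_i\|_Q^2<1-t$, decrease $\lambda_i$ by $s$. Delete the atom if its weight reaches zero.
> 2. **Cover.** If $\|x_i-x_j\|_Q\le r$ for some $i\neq j$, possibly after changing the sign of $x_j$, replace both atoms by $(\lambda_ix_i+\lambda_jx_j)/(\lambda_i+\lambda_j)$, with weight $\lambda_i+\lambda_j$.
> 3. **Scan.** Obtain $y$ from the $t$-scan. If $\|y\|_Q^2>1+t$, add $y$ with weight $s$. Otherwise stop and return the atoms.

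**Theorem 1.** Let $0<t\le10^{-6}$. Suppose the initial basis has determinant $\pm e^{-\Gamma}$ with respect to $b_1,\dots,b_K$. Then Algorithm 1 stops after $O\big((\Gamma+K\log(1/t))/t^2\big)$ moves with exactly $K$ atoms. After relabeling and changing signs, $\|x_k-b_k\|_B\le8t$ for every $k$.

## 4 Document Whitened Scan-and-Cover algorithm

It remains to obtain $L$ and a scan from the documents. Fix an accuracy parameter $\tau$, and set
$$\sigma=\frac{\tau}{2\kappa},\qquad n=\lceil\delta M/2\rceil .$$
For a subspace $L\subseteq\mathbb R^V$, define the symmetric polytope
$$D=\Big\{x\in L:\ \Big\|x-\sum_ma_m\bar w_m\Big\|_1\le\sigma\ \text{ for some } a\in\mathbb R^M\text{ with }\|a\|_\infty\le\tfrac1n,\ \|a\|_1\le1\Big\}.$$
For a linear functional $g\in L^*$, let $h_D(g)=\max_{x\in D}g(x)$.

A scan must approximately maximize a convex function over $D$. We reduce this to linear programming by letting each document propose a direction. Since $\bar w_m$ is far from $L$, we first extend the inner product to individual words, keeping their influence as small as possible. This follows the idea of the bounded inverses of Kleinberg and Sandler (2008) and Arora et al. (2016), with $D$ in place of the unknown topics.

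> **Document scan, given $Q$**
>
> 1. Among linear maps $H:\mathbb R^V\to L^*$ with $Hx=\langle x,\cdot\rangle_Q$ for all $x\in L$, find one that minimizes $\max_{v\le V}h_D(He_v)$.
> 2. For each $m$, maximize the functional $H\bar w_m$ over $D$. Let $y_m$ be a maximizer divided by $1+3\tau$.
> 3. Return the $y_m$ of largest $Q$-norm.

By linear programming duality, the constraint $h_D(g)\le z$ has a linear description of polynomial size in $g$, $z$ and auxiliary variables. The scan therefore consists of $M+1$ linear programs.

Its analysis uses three deterministic conditions on a basis $b_1,\dots,b_K$ of $L$. Write $q_m=\sum_k\theta_{mk}b_k$ and $\xi_m=\bar w_m-q_m$.

- **(D1)** $\|x\|_B\le2\kappa\|x\|_1$ for all $x\in L$.
- **(D2)** For each $k$ there is a set $S_k$ of $n$ documents with $\theta_{mk}\ge1-\tau$.
- **(D3)** $\|\sum_{m\in S}\xi_m\|_1\le\sigma\max\{|S|,n/K\}$ for every set $S$ of documents.

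**Proposition 2.** Let $\tau<1/21$. Under (D1)–(D3), the document scan is a $21\tau$-scan.

The conclusion holds for all $Q$ at once, so the same documents can be used in every move.

To find $L$ we use a co-occurrence matrix normalized by word frequencies, as is common in spectral topic modeling (see Ke and Wang, 2024). Let $u_m,u_m'\in\mathbb R^V$ be the indicator vectors of the first two words of document $m$. If only counts are recorded, draw two of its words without replacement.

> **Algorithm 2: Whitened Scan-and-Cover for documents**
>
> **Input:** the documents, and $\kappa,\delta,\tau$.
>
> 1. Set $f=\frac1{2M}\sum_mu_m+\frac1{2V}\mathbf 1$, $\;W=\operatorname{diag}(f)^{-1/2}$, and $\hat G=\frac1{2M}\sum_mW(u_mu_m'^\top+u_m'u_m^\top)W$.
> 2. Let $z_1,\dots,z_{\hat K}$ be orthonormal eigenvectors of $\hat G$ for the eigenvalues above $\delta/(8\kappa^2)$. Set $x_i=W^{-1}z_i/(4\kappa)$, and let $L$ be their span.
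> 3. Run Algorithm 1 from this basis, with the document scan and $t=21\tau$.
> 4. Sign each returned atom so that its entries have positive sum. Output an $\ell_1$-nearest point of $\Delta^{V-1}$ to each.

**Proposition 3.** There is an absolute constant $C$ with the following property. Let $0<\tau\le10^{-8}$ and $0<\zeta<1/2$. Assume (A1), assume (A2) with $\eta\le\tau$, and suppose
$$N\ge\frac{C\kappa^2\log(1/\delta)}{\tau^2},\qquad M\ge\frac{C\kappa^4\,V\log(V/\zeta)}{\delta^2\tau^2}.\tag{1}$$
Then, with probability at least $1-\zeta$, we have $\hat K=K$, and $L$ has a basis that satisfies (D1)–(D3) and $\|b_k-\beta_k\|_1\le\sigma/2$ for all $k$. On this event the initial atoms lie in $\tilde B$, and $\Gamma\le K\log(4\kappa\sqrt{2V})$.

These results combine to give the main theorem.

**Theorem 2.** Let $0<\tau\le10^{-8}$ and $0<\zeta<1/2$. Assume (A1), (A2) with $\eta\le\tau$, and (1). With probability at least $1-\zeta$, Algorithm 2 runs in time polynomial in the size of its input and returns exactly $K$ topics. After relabeling, they satisfy
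$$\max_k\|\hat\beta_k-\beta_k\|_1\le340\,\tau .$$
The algorithm makes $O(K\tau^{-2}\log(\kappa V/\tau))$ scans.

**Remark.** Suppose $\mu=\operatorname{Dir}_K(\alpha)$, and let $\alpha_0=\sum_k\alpha_k$. In the stick-breaking representation (Sethuraman, 1994), the first stick exceeds $1-\tau$ with probability $\tau^{\alpha_0}$. It is assigned to topic $k$ independently, with probability $\alpha_k/\alpha_0$. Hence (A2) holds with $\eta=\tau$ and $\delta=\tau^{\alpha_0}\min_k\alpha_k/\alpha_0$. For $\alpha_k=1/K$, the case used to tune CoSAC, the length in (1) is $O(\kappa^2\tau^{-2}\log(K/\tau))$. The same order suffices if $\mu$ is a mixture in which this Dirichlet law has weight only $K^{-O(1)}$ and the rest is arbitrary.

## 5 Limits on document length

We measure error by the $\ell_1$ Hausdorff distance between the estimated and true sets of topics. Theorem 2 bounds this distance by $340\tau$.

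**Theorem 3.** Let $K\ge3$, $V\ge K+1$, $\kappa\ge10$, $0<\delta\le1/(2K)$ and $0\le\eta\le1/4$. Let all documents have length $N$. There is an absolute constant $c>0$ such that, in each case below, every estimator has error at least $\varepsilon$ with probability at least $1/3$ under some model satisfying (A1) and (A2). The estimator may know $K$ and use unlimited computation.

- **(a)** $M\le\delta^{-A}$ for some $A\ge1$, and $\varepsilon=cA^{-2}\min\{1,\kappa\sqrt{\log(1/\delta)/N}\}$.
- **(b)** $M$ is arbitrary, and $\varepsilon=c\min\{1,(\log(1/\delta)/N)^2\}$.
- **(c)** $M$ and $N$ are arbitrary, and $\varepsilon=\eta/4$.

**Remark.** In this range of parameters, suppose that $V$, $\kappa$ and $1/\varepsilon$ are at most a fixed power of $1/\delta$. Take $\tau=\varepsilon/340$, $\zeta=1/4$ and $\eta\le\tau$. Then the corpus size required in (1) is at most $\delta^{-A}$ for a fixed $A$. For $\varepsilon$ below a constant depending on $A$, Theorems 2 and 3(a) show that the least length at which $\lfloor\delta^{-A}\rfloor$ documents give accuracy $\varepsilon$ is
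$$\Theta_A\big(\kappa^2\varepsilon^{-2}\log(1/\delta)\big).$$
This holds whether or not polynomial time is required. Part (b) shows that, at small constant accuracy, no corpus is large enough to remove the logarithm. Part (c) shows that $\eta=O(\varepsilon)$ is necessary.

## 6 Discussion

For well-conditioned topics with mass near the vertices, polynomial-time geometric estimation works at the document length that is statistically necessary for corpora of polynomial size. The result is theoretical. Its constants have not been optimized, and the algorithm solves many linear programs, so we do not claim the practical speed of CoSAC.

We do not know the optimal dependence of $M$ on $\delta$ and $\kappa$. Also, $\kappa$ can grow with $K$ when topics overlap heavily, even if the weaker $\ell_\infty\to\ell_1$ condition number of Arora et al. (2016) stays bounded. Our arguments do not determine whether logarithmic length permits polynomial-time recovery under that weaker condition.

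## Appendix A: Proofs of main theorems

### A.1 Coverage of the topic simplex

**Proof of Proposition 1.** Use coordinates in which $b_k=e_k$, so that $\|\cdot\|_B=\|\cdot\|_1$. Write $R=R_Q$.

Call an atom *good* if one of its coordinates has absolute value at least $1-2t$. A good atom is within $\ell_1$ distance $4t$ of some $\pm e_k$. Two good atoms with the same $k$ would be within $Q$-distance $8tR$ up to sign, which is excluded. We may therefore label the good atoms as $x_k$, for $k$ in a set $S\subseteq\{1,\dots,K\}$, and choose signs so that $\|x_k-e_k\|_1\le4t$.

Let $J$ index the remaining atoms. If $J$ is empty, then $|S|=K$ because the atoms span $L$, and we are done. Suppose that $J$ is nonempty.

*Step 1: move the good atoms onto their vertices.* Let $T$ have $k$-th column $x_k$ for $k\in S$, and $e_k$ otherwise. Then $\|T-I\|_{1\to1}\le4t$. So $T$ is invertible, and
$$\|T^{-1}-I\|_{1\to1}\le\frac{4t}{1-4t}\le5t.\tag{2}$$
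Put $y_j=T^{-1}x_j$ for $j\in J$. Put $\lambda'_k=\lambda_k$ for $k\in S$, and $\lambda'_k=0$ otherwise. Then
$$\Sigma':=T^{-1}\Sigma T^{-\top}=\sum_{k=1}^K\lambda'_ke_ke_k^\top+\sum_{j\in J}\lambda_jy_jy_j^\top .$$

*Step 2: some $y_j$ has large Euclidean norm.* Let $d_k=(\Sigma'^{-1})_{kk}=\|Te_k\|_Q^2$. Since $Te_k\in\tilde B$, we have $d_k\le R^2$. By Cauchy–Schwarz, $d_k\Sigma'_{kk}\ge1$. Hence
$$R^2\sum_{j\in J}\lambda_jy_j(k)^2\ \ge\ d_k(\Sigma'_{kk}-\lambda'_k)\ \ge\ 1-\lambda'_kd_k .$$
Sum over $k$, and use $\sum_i\lambda_i\|x_i\|_Q^2=\operatorname{tr}(Q\Sigma)=K$, where $i$ runs over all atoms. This gives
$$R^2\sum_{j\in J}\lambda_j\|y_j\|_2^2\ \ge\ K-\sum_{k\in S}\lambda_k\|x_k\|_Q^2=\sum_{j\in J}\lambda_j\|x_j\|_Q^2\ \ge\ (1-t)^2R^2\sum_{j\in J}\lambda_j .$$
So some atom $x$ that is not good satisfies
$$\|T^{-1}x\|_2\ge1-t.\tag{3}$$

*Step 3: a contradiction.* By (2) and (3), $\|x\|_2\ge1-6t$. Since $\|x\|_1\le1$, it follows that $\|x\|_\infty\ge\|x\|_2^2\ge1-12t$. After a change of sign, we can write
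$$x=(1-a)e_k+z,\qquad z(k)=0,\quad\|z\|_1\le a,\quad 2t<a\le12t,$$
where $a>2t$ because $x$ is not good.

If $k\in S$, then $\|x-x_k\|_1\le2a+4t\le28t$, contrary to separation. So $k\notin S$, and $T^{-1}e_k=e_k$. Thus $T^{-1}x-x=(T^{-1}-I)z$, which has Euclidean norm at most $5ta$. Using $a+5t\le17t\le1/2$, we get
$$\|T^{-1}x\|_2\le\sqrt{(1-a)^2+a^2}+5ta\le1-a+a^2+5ta\le1-\frac a2<1-t .$$
This contradicts (3). ∎

### A.2 Convergence of the Whitened Scan-and-Cover algorithm

**Proof of Theorem 1.** Again take $b_k=e_k$. The atoms stay in $\tilde B$, which is convex and symmetric. The weights stay positive multiples of $s$.

Since $\lambda_ix_ix_i^\top\preceq\Sigma$, we have $\lambda_i\|x_i\|_Q^2\le1$. So all weights are at most 2 whenever Drop is unavailable. Weights grow only through Cover, so they never exceed 4.

Let $\psi(\lambda)=\lambda\log(4e/\lambda)$, with $\psi(0)=0$. This function is nonnegative and increasing on $[0,4]$. Define the potential
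$$\Psi=\log\det\Sigma-\sum_i\lambda_i-r^2\sum_i\psi(\lambda_i).$$
Each move changes $\Sigma$ by a matrix of rank at most one. The calculations below show that the determinant stays positive, so $\Sigma$ stays positive definite.

*Drop.* The determinant is multiplied by $1-s\|x_i\|_Q^2\ge1-s(1-t)$, and $\sum_i\psi(\lambda_i)$ does not increase. So $\Psi$ increases by at least
$$\log(1-s(1-t))+s\ \ge\ st-s^2\ \ge\ st/2 .$$

*Scan that adds an atom.* The determinant is multiplied by at least $1+s(1+t)$. For $t\le10^{-6}$ we have $r^2\log(4e/s)=3600t^2\log(16e/t)\le t/4$. So $\Psi$ increases by at least
$$\log(1+s(1+t))-s-r^2\psi(s)\ \ge\ st-s^2-st/4\ =\ st/2 .$$

*Cover.* Put $\lambda=\lambda_i+\lambda_j$ and $\bar\lambda=\lambda_i\lambda_j/\lambda\le1$. The move subtracts $\bar\lambda(x_i-x_j)(x_i-x_j)^\top$ from $\Sigma$. So $\log\det\Sigma$ falls by at most $-\log(1-\bar\lambda r^2)\le2\bar\lambda r^2$. The total weight is unchanged. From $\log y\ge1-1/y$,
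$$\psi(\lambda_i)+\psi(\lambda_j)-\psi(\lambda)=\lambda_i\log\frac\lambda{\lambda_i}+\lambda_j\log\frac\lambda{\lambda_j}\ \ge\ 2\bar\lambda .$$
Hence $\Psi$ does not decrease.

*Number of moves.* Since $\|x_i\|_2\le1$, we have $\log\det\Sigma\le\operatorname{tr}\Sigma\le\sum_i\lambda_i$, and so $\Psi\le0$ throughout. Initially $\Psi\ge-2\Gamma-O(K\log(1/t))$. Each Drop and each addition gains at least $t^2/8$, so their number is within the stated bound. Each Cover removes an atom, so there are no more Cover moves than $K$ plus the number of additions.

*Output.* At termination the scan has returned $y$ with $\|y\|_Q^2\le1+t$. Therefore $R_Q\le\sqrt{1+t}/(1-t)\le1.01$. Drop and Cover are unavailable, so
$$\|x_i\|_Q\ge\sqrt{1-t}\ge(1-2t)R_Q,\qquad\|x_i\pm x_j\|_Q>60t\ge28(2t)R_Q .$$
Proposition 1, with $2t$ in place of $t$, completes the proof. ∎

### A.3 The document scan

**Proof of Proposition 2.** For $g\in L^*$, let $\|g\|_*=\max_k|g(b_k)|$. This is the norm dual to $\|\cdot\|_B$.

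*Step 1: $D$ approximates $\tilde B$.* Let $x\in D$, with coefficient vector $a$. The positive and negative parts of $a$ are each convex combinations of vectors $\mathbf 1_S/n$ with $|S|\le n$. By (D3), $\|\sum_ma_m\xi_m\|_1\le2\sigma$, and so $\|x-\sum_ma_mq_m\|_1\le3\sigma$. Since $\sum_ma_mq_m\in\tilde B$, (D1) gives $\|x\|_B\le1+3\tau$. In particular, every $y_m$ lies in $\tilde B$.

Conversely, the average of $q_m$ over $S_k$ lies in $D$ by (D3). It is within $\|\cdot\|_B$-distance $2\tau$ of $b_k$ by (D2). Since $D$ is symmetric,
$$(1-2\tau)\|g\|_*\le h_D(g)\le(1+3\tau)\|g\|_*\quad\text{for all }g\in L^*.\tag{4}$$

*Step 2: $H$ is bounded.* Fix $Q$ and write $R=R_Q$. For $x\in L$ and any $l$, (D1) gives
$$|\langle x,b_l\rangle_Q|\le R^2\|x\|_B\le2\kappa R^2\|x\|_1 .$$
By the Hahn–Banach theorem, there is $\phi_l\in\mathbb R^V$ with $\|\phi_l\|_\infty\le2\kappa R^2$ and $\phi_l^\top x=\langle x,b_l\rangle_Q$ on $L$. The map $H_0$ defined by $(H_0u)(b_l)=\phi_l^\top u$ is feasible, and $\|H_0e_v\|_*\le2\kappa R^2$ for all $v$.

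By (4), the minimizer $H$ satisfies $\|He_v\|_*\le2\kappa R^2(1+3\tau)/(1-2\tau)\le4\kappa R^2$. Hence
$$\|Hu\|_*\le4\kappa R^2\|u\|_1\quad\text{for all }u\in\mathbb R^V.\tag{5}$$

*Step 3: some document proposes a good direction.* Choose $k$ with $\|b_k\|_Q=R$. For each $m\in S_k$, choose a signed vertex $\pm b_l$ at which $H\xi_m$ equals $\|H\xi_m\|_*$. These choices split $S_k$ into at most $2K$ groups. For a group $S$, linearity, (5) and (D3) give
$$\sum_{m\in S}\|H\xi_m\|_*=\Big(H\sum_{m\in S}\xi_m\Big)(\pm b_l)\le4\kappa\sigma R^2\Big(|S|+\frac nK\Big).$$
Summing over the groups yields $\sum_{m\in S_k}\|H\xi_m\|_*\le6\tau R^2n$. So some $m\in S_k$ has $\|H\xi_m\|_*\le6\tau R^2$.

For this $m$, let $g=H\bar w_m=\langle q_m,\cdot\rangle_Q+H\xi_m$. Since $\|q_m-b_k\|_B\le2\tau$,
$$\|g-\langle b_k,\cdot\rangle_Q\|_*\le8\tau R^2 .$$
In particular, $\|g\|_*\ge g(b_k)\ge(1-8\tau)R^2$. By (4),
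$$g(y_m)=\frac{h_D(g)}{1+3\tau}\ge\frac{(1-2\tau)(1-8\tau)}{1+3\tau}R^2\ge(1-13\tau)R^2 .$$
Since $y_m\in\tilde B$, we conclude that
$$R\|y_m\|_Q\ge\langle b_k,y_m\rangle_Q\ge g(y_m)-8\tau R^2\ge(1-21\tau)R^2 .$$
The point returned by the scan has at least this $Q$-norm. ∎

### A.4 Concentration argument for the multinomial setup

**Proof of Proposition 3.** We use four events. By (1), each fails with probability at most $\zeta/4$ when $C$ is large enough. Note that $K\le V$ by (A1).

*Nearly pure documents.* By (A2) and the Chernoff bound, (D2) fails with probability at most $Ke^{-\delta M/8}$. From now on, condition on proportions $\theta_1,\dots,\theta_M$ that satisfy (D2).

*Subset sums.* Union bounds of the following type are standard in learning from untrusted batches (Jain and Orlitsky, 2020). Put $j_0=n/K$, so that $j_0\ge\delta^2M/2\ge V$. Fix a set $S$ of size $j\ge1$ and a vector $\phi\in\{\pm1\}^V$. Let $J=\max\{j,j_0\}$. Hoeffding's inequality, applied to the individual words, gives
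$$\mathbb P\Big(\phi^\top\sum_{m\in S}(\bar w_m-p_m)>\frac{\sigma J}2\Big)\le\exp\Big(-\frac{N\sigma^2J^2}{8j}\Big)\le e^{-N\sigma^2J/8}.$$
The number of pairs $(S,\phi)$ with $|S|=j$ is at most $2^V(eM/J)^J\le(4e/\delta^2)^J$. By (1) and $\delta\le1/2$, we have $N\sigma^2/8\ge1+\log(4e/\delta^2)$. Summing over $j$, we find that with probability at least $1-(j_0+2)e^{-j_0}$,
$$\Big\|\sum_{m\in S}(\bar w_m-p_m)\Big\|_1\le\frac\sigma2\max\{|S|,n/K\}\quad\text{for all }S.\tag{6}$$

*Word frequencies.* Let $\bar p=\frac1M\sum_mp_m$, $\;f^*=\frac12\bar p+\frac1{2V}\mathbf 1$, and $W_*=\operatorname{diag}(f^*)^{-1/2}$. If $\bar p_v\le1/V$, then $f_v\ge f_v^*/2$ automatically. For the other words the Chernoff bound gives the same inequality, with total failure probability at most $Ve^{-M/(8V)}$. On this event $\|WW_*^{-1}\|^2\le2$, where $\|\cdot\|$ is the spectral norm.

*Co-occurrences.* We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). Let $Y_m$ be independent centered $V\times V$ matrices with $\|Y_m\|\le b$. If $\|\sum_m\mathbb EY_mY_m^\top\|$ and $\|\sum_m\mathbb EY_m^\top Y_m\|$ are at most $v_0$, then
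$$\mathbb P\Big(\Big\|\sum_mY_m\Big\|\ge x\Big)\le2V\exp\Big(-\frac{x^2}{2v_0+2bx/3}\Big).$$
Take $Y_m=Z_m-\mathbb EZ_m$, where $Z_m=W_*u_mu_m'^\top W_*$. Since $f_v^*\ge1/(2V)$, we have $\|Z_m\|\le2V$ and
$$\sum_m\mathbb EZ_mZ_m^\top=\sum_m\mathbb EZ_m^\top Z_m\preceq2VM\operatorname{diag}(\bar p_v/f_v^*)\preceq4VM\,I .$$
So we may take $b=4V$ and $v_0=4VM$. With $y=\delta\tau/(128\kappa^2)$, the probability that $\|\frac1M\sum_mY_m\|>y$ is at most $2Ve^{-My^2/(11V)}$.

Define $G=\frac1M\sum_mWp_mp_m^\top W$. Symmetrizing does not increase the spectral norm. So on the last two events,
$$E:=\|\hat G-G\|\le\frac{\delta\tau}{64\kappa^2}.\tag{7}$$
The rest of the proof is deterministic.

*Dimension of $L$.* Since $f$ is a probability vector, Cauchy–Schwarz gives
$$\|x\|_1\le\|Wx\|_2\quad\text{for all }x\in\mathbb R^V.\tag{8}$$
Given $z\in\mathbb R^V$, choose $k$ to maximize $|z^\top W\beta_k|$. For $m\in S_k$ we have $|z^\top Wp_m|\ge(1-2\tau)|z^\top W\beta_k|$. Therefore
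$$z^\top Gz\ge\frac\delta4\max_k(z^\top W\beta_k)^2 .\tag{9}$$

Let $z=\sum_kc_kW\beta_k$ be a Euclidean unit vector. By (A1) and (8), $\|c\|_1\le\kappa$. So $1=z^\top z\le\kappa\max_k|z^\top W\beta_k|$, and (9) gives $z^\top Gz\ge\rho:=\delta/(4\kappa^2)$. The range of $G$ lies in the span of the $W\beta_k$. Hence $G$ has exactly $K$ nonzero eigenvalues, all at least $\rho$.

By (7) and Weyl's inequality, $\hat G$ has exactly $K$ eigenvalues above $\rho/2$, and the others lie in $[-E,E]$. Thus $\hat K=K$.

*A basis of $L$.* Let $\Pi$ be the orthogonal projection onto the span of $z_1,\dots,z_K$. A unit vector $z$ with $\Pi z=0$ satisfies $\|Gz\|_2\le2E$, and so $z^\top Gz\le\|Gz\|_2^2/\rho\le4E^2/\rho$. By (9) and (7),
$$\|(I-\Pi)W\beta_k\|_2\le\frac{8\kappa E}{\delta}\le\frac\sigma4 .$$
Set $b_k=W^{-1}\Pi W\beta_k\in L$. By (8), $\|b_k-\beta_k\|_1\le\sigma/4$. Only the weaker bound $\sigma/2$ is used below.

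For any $c\in\mathbb R^K$,
$$\Big\|\sum_kc_kb_k\Big\|_1\ge\Big(\frac1\kappa-\frac\sigma2\Big)\|c\|_1\ge\frac{\|c\|_1}{2\kappa}.$$
So the $b_k$ form a basis of $L$, and (D1) holds. Also $\|p_m-q_m\|_1\le\sigma/2$, which together with (6) gives (D3).

*Initial atoms.* By (8) and (D1), $\|x_i\|_B\le1/2$. The coordinates of $b_k$ in the basis $(x_i)$ are $4\kappa z_i^\top W\beta_k$. Their Euclidean norm is at most $4\kappa\|W\beta_k\|_2\le4\kappa\sqrt{2V}$. Hadamard's inequality gives $e^\Gamma\le(4\kappa\sqrt{2V})^K$. ∎

**Proof of Theorem 2.** Work on the event of Proposition 3. By Proposition 2, Theorem 1 applies with $t=21\tau\le10^{-6}$. It gives the stated number of scans, and $K$ atoms with $\|\pm x_k-b_k\|_B\le168\tau$. Since $\|b_l\|_1\le1+\sigma/2$ for all $l$,
$$\|\pm x_k-\beta_k\|_1\le168\tau(1+\sigma/2)+\sigma/2\le170\tau .$$
The entries of $\beta_k$ sum to one, so Step 4 chooses the correct sign. Passing to a nearest point of $\Delta^{V-1}$ at most doubles the error.

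It remains to bound the size of the numbers, taking $\kappa,\delta,\tau$ to be rational. The eigenvalue threshold lies in a gap of order $\rho$. The proof of Proposition 3 leaves a factor of two to spare in $\|b_k-\beta_k\|_1$ and in the norms of the initial atoms. We may therefore round those atoms to polynomially many bits, let $L$ be their span, and define the $b_k$ by the same coordinates as before.

The maximizers over $D$ can be taken from basic solutions of one fixed linear system, so their bit size does not depend on $Q$. Each Cover move multiplies a common denominator of the atoms by an integer at most $4/s$. Hence all atoms, inner products and linear programs have polynomial bit size. Finally, $K,V,\kappa,1/\tau\le M$ by (1), so the running time is polynomial in the input size. ∎

### A.5 Lower bounds

We use moment matching, as in Rabani et al. (2014), with the Chebyshev duality used by Wu and Yang (2019). Placing the construction in a flat triangle produces the factor $\kappa$.

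**Lemma 1.** For $0<\gamma\le1/4$ and an integer $d\ge1$, there are probability measures $\nu_0$ on $[0,1]$ and $\nu_1$ on $[\gamma,1]$ with the same first $d$ moments, such that $\nu_0(\{0\})\ge e^{-3d\sqrt\gamma}$.

**Proof.** By the extremal property of the Chebyshev polynomial $T_d$, a polynomial $P$ of degree at most $d$ with $|P|\le1$ on $[\gamma,1]$ satisfies
$$|P(0)|\le T_d\Big(\frac{1+\gamma}{1-\gamma}\Big)\le\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^d\le e^{3d\sqrt\gamma}.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\pi=\pi^+-\pi^-$ on $[\gamma,1]$, of total variation at most $e^{3d\sqrt\gamma}$, with $\int P\,d\pi=P(0)$ for all $P$ of degree at most $d$. Let $Z$ be the mass of $\pi^+$. Taking $P=1$ shows that $\pi^-$ has mass $Z-1$. Set $\nu_1=\pi^+/Z$, and let $\nu_0$ be $\pi^-/Z$ plus an atom of mass $1/Z$ at zero. ∎

**Proof of Theorem 3.** *Two sets of topics.* On the first four words, define
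$$p(a,b)=\tfrac14(1+a,\,1-a,\,1+b,\,1-b).$$
Put $h=5/\kappa\le1/2$, and let $0<u\le1/8$. Model $+$ has topics $p(1,0)$, $p(-1,0)$ and the apex $p(u,h)$. Model $-$ has the apex $p(-u,h)$ instead. In both models the other $K-3$ topics are point masses on the words $5,\dots,K+1$.

The two sets of topics are at Hausdorff distance $u$. Suppose the two laws of the corpus are within total variation distance $1/4$. The events that an estimate is at distance less than $u/2$ from the respective sets are disjoint. So every estimator has error at least $u/2$ with probability at least $3/8$ under one of the models.

*Condition (A1).* Let $x=z_1p(1,0)+z_2p(-1,0)+z_3p(\pm u,h)$. Put $z_0=z_1+z_2+z_3$ and $a=z_1-z_2\pm uz_3$. Then
$$2\|x\|_1=\max\{|z_0|,|a|\}+\max\{|z_0|,h|z_3|\}.$$
Hence $|z_3|\le2\|x\|_1/h$, and
$$|z_1|+|z_2|=\max\{|z_1+z_2|,|z_1-z_2|\}\le2\|x\|_1+|z_3| .$$
It follows that $|z_1|+|z_2|+|z_3|\le(2+4/h)\|x\|_1\le\kappa\|x\|_1$. The other topics have disjoint supports, so (A1) holds.

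*Two mixing distributions.* Write $\ell=\log(1/\delta)$. For an integer $d\ge1$ and $0<\omega\le1$, to be chosen below, set
$$\sqrt\gamma=\min\Big\{\frac12,\frac\ell{15d}\Big\},\qquad u=\frac{\omega\gamma}2,\qquad P_\pm(x)=p\big(\pm u,\,h(1-\omega x)\big)\quad(0\le x\le1).$$
The point $P_\pm(x)$ always lies in the triangle of model $\pm$. At first coordinate $\mp u$, that triangle has height $h(1-u)/(1+u)\ge h(1-2u)$. So it also contains $P_\mp(x)$ whenever $\omega x\ge2u$, that is, whenever $x\ge\gamma$.

With $\nu_0,\nu_1$ from Lemma 1, model $\pm$ draws a document's word distribution as follows:

- with probability $1/4$, it is $P_\pm(x)$ with $x\sim\nu_0$;
- with probability $1/4$, it is $P_\mp(x)$ with $x\sim\nu_1$;
- with probability $1/2$, it is chosen uniformly from the $K-1$ topics other than the apex.

The apex has mass at least $\delta^{1/5}/4$, which is at least $\delta$ because $\delta\le1/6$. Every other topic has mass at least $1/(2K)\ge\delta$. So (A2) holds, even with $\eta=0$.

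*Distance between the models.* Let $P$ be $P_+$ or $P_-$. Under $P(0)^{\otimes N}$, the likelihood ratios of $P(x)^{\otimes N}$ and $P(y)^{\otimes N}$ have inner product $(1+\chi xy)^N$, where
$$\chi=\frac{h^2\omega^2}{2(1-h^2)}\le h^2\omega^2 .$$
By Cauchy–Schwarz and the equality of the first $d$ moments,
$$\Big\|\int P(x)^{\otimes N}d(\nu_0-\nu_1)\Big\|_1^2\le\sum_{j=0}^N\binom Nj\chi^j\Big(\int x^jd(\nu_0-\nu_1)\Big)^2\le\sum_{d<j\le N}\Big(\frac{eN\chi}j\Big)^j.\tag{10}$$
The two laws of one document differ by two such signed measures, each with coefficient $\pm1/4$. So the total variation distance between the two laws of the corpus is at most $M/4$ times the square root of the right side of (10).

*Part (a).* Take $d=\lceil A\ell\rceil\le2A\ell$ and $\omega=\min\{1,\kappa\sqrt{d/N}/25\}$. Then $N\chi\le d/25$, and (10) is at most $\sum_{j>d}e^{-2j}\le e^{-2d}$. The corpus laws are therefore within $Me^{-d}/4\le1/4$. Moreover, $\gamma\ge(30A)^{-2}$ and $\omega\ge\frac1{25}\min\{1,\kappa\sqrt{\ell/N}\}$. So $u/2=\omega\gamma/4$ is at least the stated $\varepsilon$.

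*Part (b).* Take $d=N$ and $\omega=1$. The last sum in (10) is empty, so the two laws coincide. Here $u/2=\gamma/4\ge c\min\{1,(\ell/N)^2\}$.

*Part (c).* We may assume $\eta>0$. Use the same construction with $\omega=\eta$ and $u=\eta/2$, and let both $\nu_0$ and $\nu_1$ be the point mass at 1. Since $\omega=2u$, both $P_+(1)$ and $P_-(1)$ lie in both triangles, and the two laws coincide. In model $\pm$, the point $P_\pm(1)$ has mass $1/4\ge\delta$ and gives weight $1-\eta$ to the apex. So (A2) holds, and $u/2=\eta/4$. ∎
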